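# A SHARP FINITE DE FINETTI THEOREM FOR MIXTURES OF DIRICHLET PROCESSES AND OTHER GIBBS PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a random partition of $\{1,\dots,N\}$ be a Gibbs partition of a fixed type $\alpha\in[-\infty,1)$, with an arbitrary distribution of the number of blocks. For $3\le n\le N$, we compare its restriction to $\{1,\dots,n\}$ with the restrictions of infinite Gibbs partitions of the same type. We determine the worst-case total variation error of the best approximation, up to factors depending only on $\alpha$. For $\alpha=0$, the case of mixtures of Dirichlet processes, the order is $\log n/\log N$. For the other $\alpha\in[-2,1)$ it is $(n/N)^{|\alpha|}$. The form of the rate changes at $\alpha=-2$ and again at $\alpha=-3$.

*Key Words and Phrases:* Finite exchangeability, Gibbs partition, mixture of Dirichlet processes, number of distinct observations, total variation distance.

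## 1. Introduction

Let $X_1,\dots,X_N$ be observations, and let $K_n$ count the distinct values among the first $n$. The ties define a partition of $\mathbb N_N=\{1,\dots,N\}$. Suppose that the observations come from a mixture of Dirichlet processes with a continuous base distribution, whose total mass $\theta$ has distribution $\gamma$. Then a partition with block sizes $n_1,\dots,n_k$ has probability
$$V_{N,k}\prod_{l=1}^k(n_l-1)!,\qquad V_{N,k}=E_\gamma\frac{\theta^k}{\theta(\theta+1)\cdots(\theta+N-1)}$$
(Ewens (1972), Antoniak (1974)). The same product form makes sense for any suitably normalized $V_{N,k}\ge0$. It arises whenever the Ewens formula is conditioned on $K_N$, or a distribution is assigned to $K_N$ directly. Such a law need not come from any $\gamma$.

More generally, fix $\alpha\in[-\infty,1)$ and put
$$g_{n,j}=n-\alpha j\quad(0\le\alpha<1),\qquad g_{n,j}=bn+j,\ \ b=1/|\alpha|\quad(-\infty\le\alpha<0).$$
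Let $W_l=g_{1,1}\cdots g_{l-1,1}$. A *Gibbs partition of type $\alpha$* of $\mathbb N_N$ gives probability
$$V_{N,k}W_{n_1}\cdots W_{n_k}\tag{1}$$
to each partition with block sizes $n_1,\dots,n_k$. (For finite $\alpha<0$ these weights differ from the usual ones by a geometric factor, which is absorbed in $V$.) Let $\mathcal G_N$ be the set of these laws. The restriction to $\mathbb N_n$ belongs to $\mathcal G_n$, with
$$V_{n,j}=g_{n,j}V_{n+1,j}+V_{n+1,j+1}.\tag{2}$$

Let $\mathcal G_\infty$ consist of the laws of partitions of $\{1,2,\dots\}$ all of whose restrictions have the form (1). It contains two trivial laws, namely one block and all singletons. It also contains
$$P_m:\quad V_{n,j}=\frac{\prod_{l=1}^{j-1}(m-l)}{\prod_{t=1}^{n-1}(m+bt)}\qquad(\alpha<0,\ m=1,2,\dots),$$
$$P_\theta:\quad V_{n,j}=\frac{\prod_{l=1}^{j-1}(\theta+\alpha l)}{\prod_{t=1}^{n-1}(\theta+t)}\qquad(0\le\alpha<1,\ \theta\ge0),$$
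$$Q_s:\quad V_{n,j}=\alpha^{j-1}\frac{f_{n,j}(s)}{f_{1,1}(s)}\qquad(0<\alpha<1,\ s>0).$$
Here, with $Z$ positive stable and $Ee^{-uZ}=e^{-u^\alpha}$,
$$f_{n,j}(s)=\frac{s^j}{\Gamma(n-\alpha j)}\,E\left[(1-s^{1/\alpha}Z)^{n-\alpha j-1};\ s^{1/\alpha}Z<1\right]\tag{3}$$
(Pitman (2003)). Theorem 12 of Gnedin and Pitman (2006) says that every member of $\mathcal G_\infty$ is a mixture of the trivial laws and of the $P_m$ if $\alpha<0$, the $P_\theta$ if $\alpha=0$, or the $Q_s$ if $\alpha>0$.

Rates are known for recovering the mixing variable when the partition is already infinite. For $\alpha=0$, Yamato (2012) bounded the Kolmogorov distance between the law of $K_n/\log n$ and $\gamma$ by $O((\log n)^{-1/3})$, under density and moment conditions. For the Ewens–Pitman laws with $\alpha>0$, Dolera and Favaro (2020) obtained the rate $n^{-\alpha}$ for $K_n/n^\alpha$.

We ask the converse question: how nearly does the form (1), at one finite size, force a mixing variable to exist? For exchangeable sequences, questions of this kind were answered by Diaconis and Freedman (1980, 1988). Their rate is $n/N$ for a fixed finite alphabet and for suitably regular exponential families. We are not aware of an earlier finite form of the Gnedin–Pitman theorem with a rate.

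This paper gives such a form for every type, with matching upper and lower bounds. As in the work of Diaconis and Freedman, we study the likelihood ratio between a conditioned and an unconditioned law.

## 2. Approximation of $K_n$ by mixtures

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and write $P|_n$ for the law of the restriction to $\mathbb N_n$. Put
$$\Delta_\alpha(n,N)=\sup_{P\in\mathcal G_N}\ \inf_{Q\in\mathcal G_\infty}\big\|P|_n-Q|_n\big\|.$$
Positive constants $c,C$ depend only on $\alpha$ and may change from line to line. The notation $x\asymp y$ means $cy\le x\le Cy$.

Subsection 2.1 reduces the problem to the law of $K_n$ given $K_N$. Subsections 2.2, 2.3 and 2.4 treat $\alpha=0$, $\alpha<0$ and $\alpha>0$. Their conclusions, Lemmas 2.5, 2.6 and 2.8, give the following.

**Theorem 2.1.** *For each fixed $\alpha\in[-\infty,1)$, uniformly in $3\le n\le N$,*
$$\Delta_\alpha(n,N)\asymp
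\begin{cases}
\log n/\log N, & \alpha=0,\\[2pt]
(n/N)^{|\alpha|}, & -2\le\alpha<1,\ \alpha\ne0,\\[2pt]
(n/N)^2\min(1,n^2/N)^{|\alpha|-2}, & -3\le\alpha<-2,\\[2pt]
(n/N)^2\min(1,n^2/N), & -\infty\le\alpha<-3.
\end{cases}\tag{4}$$

### 2.1. $K_n$ given $K_N$

For all $j\ge1$, define $D^{N,k}_{n,j}$ by the recursion (2), starting from $D^{N,k}_{N,j}=1\{j=k\}$. This is the total weight of the paths from $(n,j)$ to $(N,k)$, where a flat step from $(t,l)$ has weight $g_{t,l}$ and a rising step has weight 1. It vanishes unless $k-N+n\le j\le k$, and it is positive in that range if $j\le n$.

Put $S(n,j)=D^{n,j}_{1,1}$. Under every law (1), the distribution of $K_n$ given $K_N=k$ is
$$B(j)=S(n,j)U_j,\qquad U_j=D^{N,k}_{n,j}/S(N,k).\tag{5}$$
Moreover, $(K_t)$ is a Markov chain, and
$$P(K_N=k\mid K_n=j)=D^{N,k}_{n,j}V_{N,k}/V_{n,j}.\tag{6}$$

Since $K_n$ is sufficient, we identify each $Q\in\mathcal G_\infty$ with its law of $K_n$ when computing distances. By convexity,
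$$\Delta_\alpha(n,N)=\max_k\inf_Q\|B-Q\|.$$
The values $k=1,N$ contribute zero, so we assume $1<k<N$. The triangle inequality gives
$$\|B-Q\|\le\sum_j|\zeta B(j)-Q(j)|\qquad\text{for every }\zeta>0.\tag{7}$$

The quantity $\Delta_\alpha(n,N)$ is at most 1 and is nonincreasing in $N$. For $\alpha\ne0$ we may therefore assume, in both bounds, that $N/n$ exceeds a large constant. In the lower bound for $\alpha=0$ we may assume $N\ge n^7$.

We next prove log-concavity, by the kind of induction used in Kurtz (1972). Write $u_j=D^{N,k}_{n+1,j}$ and $g_j=g_{n,j}$. Since $g_j$ is affine in $j$, the difference $(D^{N,k}_{n,j})^2-D^{N,k}_{n,j-1}D^{N,k}_{n,j+1}$ equals
$$(g_j^2u_j^2-g_{j-1}g_{j+1}u_{j-1}u_{j+1})+(u_{j+1}^2-u_ju_{j+2})+g_{j-1}(u_ju_{j+1}-u_{j-1}u_{j+2}).$$
For $2\le j\le n$, backward induction makes each term nonnegative. For the last term, either $u_{j-1}u_{j+2}\le0$, or all four entries are positive and their successive ratios are nonincreasing. This proves the following.

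**Lemma 2.2.** *For $2\le j\le n$, we have $(D^{N,k}_{n,j})^2\ge D^{N,k}_{n,j-1}D^{N,k}_{n,j+1}$.*

We call a finite sum of independent indicators a *Bernoulli sum*. Equivalently, its generating function is a polynomial with only real zeros. We write $\nabla^2$ for a second difference. The next facts are standard.

**Lemma 2.3.** *Let $X$ be an integer-valued variable with variance $\sigma^2$. Then $\max_lP(X=l)\ge c/(1+\sigma)$. Also $E(X-l_0)^2\le2\sigma^2$ for an integer $l_0$ nearest to $EX$. If $X$ is a Bernoulli sum, then:*

(i) *$l!\,P(X=l)$ is log-concave in $l$;*

(ii) *every mode is within 1 of $EX$;*

(iii) *$|\nabla^2P(X=l)|\le C(1+\sigma)^{-3}$ for all $l$;*

(iv) *$P(X\ge\nu-2)\le Ce^{-c\nu}$ whenever $EX\le\nu/2$.*

(Part (i) follows from Newton's inequalities and (ii) is due to Darroch (1964); see Pitman (1997). Part (iii) is Fourier inversion with $|Ee^{\mathrm iuX}|\le e^{-\sigma^2(1-\cos u)}$. Part (iv) follows from $E2^X\le e^{EX}$.)

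Finally, let $\alpha\le0$, and put $\iota=0$ if $\alpha=0$ and $\iota=1$ otherwise. For $j\le n-2$, the Gnedin–Pitman theorem and the Cauchy–Schwarz inequality show that every $Q\in\mathcal G_\infty$ satisfies
$$V_{n,j}(\iota V_{n,j+1}+V_{n,j+2})\ge V_{n,j+1}^2.$$
Let $\beta=\min\{B(j),B(j+1),B(j+2)\}$. If $\|B-Q\|=t\beta$ with $t<1$, then $|V_{n,l}/U_l-1|\le t$ at these three indices. Comparing the two arrays gives the following.

**Lemma 2.4.** *Let $\alpha\le0$ and $1\le j\le n-2$. If $U_j(\iota U_{j+1}+U_{j+2})\le(1-\eta)U_{j+1}^2$ with $0\le\eta\le1$, then $\Delta_\alpha(n,N)\ge\eta\beta/4$.*

### 2.2. Mixtures of Dirichlet processes

#### 2.2.1. Upper bound

Let $\alpha=0$ and $n<N$. Under $P_\theta$, the variable $X=K_N-K_n$ is a Bernoulli sum independent of $K_n$. Choose $\theta$ so that $k-EK_n$ lies in the interval spanned by the modes of $X$. Such a value exists by connectedness, since $k-EK_n$ is above that interval for small $\theta$ and below it for large $\theta$.

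Put $\pi_j=P(X=k-j)$ for $j\in\mathbb Z$, and let $\pi^*=\max\pi_j$ and $\kappa=\sup|\nabla^2\pi_j|$. Lemma 2.3 gives $\kappa\le C\pi^*/\operatorname{Var}X$. With $j_0=\lfloor EK_n\rfloor$, the sequence $\pi_j+\kappa(j-j_0)(j-j_0-1)/2$ is convex. Its linear interpolation equals $\pi^*$ at $EK_n$. Jensen's inequality gives
$$E\pi_{K_n}\ge\pi^*-\tfrac12\kappa\operatorname{Var}K_n.$$
Since $B(j)=P_\theta(K_n=j)\,\pi_j/E\pi_{K_n}$, it follows that
$$\|B-P_\theta\|\le1-\frac{E\pi_{K_n}}{\pi^*}\le C\,\frac{\sum_{t=1}^{n-1}t/(\theta+t)^2}{\sum_{t=n}^{N-1}t/(\theta+t)^2}\le C\,\frac{\sum_{t=1}^{n-1}1/t}{\sum_{t=n}^{N-1}1/t}.$$
The last step holds because $t^2/(\theta+t)^2$ increases. The distance is also at most 1, so it is at most $C\log n/\log N$.

#### 2.2.2. Lower bound

Let $e_l$ be the elementary symmetric polynomials in $1/n,\dots,1/(N-1)$, and put $L=e_1$. Take $k=\lfloor L/\log n\rfloor\ge6$. Then $U_j\propto e_{k-j}$. From $(L-l/n)e_l\le(l+1)e_{l+1}\le Le_l$ we get
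$$\frac{k-j}{L}\le\frac{U_{j+1}}{U_j}\le\frac{2(k-j)}{L}\qquad(j\le k).$$

The ratio $S(n,j)/S(n,1)$ is the elementary symmetric polynomial of degree $j-1$ in $1,1/2,\dots,1/(n-1)$. It is at most $(C\log n)^{j-1}/(j-1)!$, and it is at least $c(\log n)^{j-1}$ for $j\le3$. Hence $B(1),B(2),B(3)\ge c$. Newton's inequality gives $U_1U_3/U_2^2\le(k-2)/(k-1)$, so Lemma 2.4 yields $\Delta_0\ge c/k$. We have proved the following.

**Lemma 2.5.** *Relation (4) holds for $\alpha=0$.*

### 2.3. Negative types

Put $a=\min(|\alpha|,3)$.

#### 2.3.1. The unobserved values

Fix $m\ge2$ and write $M_t=m+bt$. At each time $t=n,\dots,N-1$, independently select at most one of the labels $1,\dots,m-1$, each with probability $1/M_t$. Let $Y_l$ indicate that label $l$ is never selected, and put $T_i=Y_1+\dots+Y_i$. Under $P_m$, the law of $m-K_N$ given $K_n=j$ is that of $T_{m-j}$. Set
$$q=EY_1=\prod_{t=n}^{N-1}(1-1/M_t),\qquad\chi=\min(1,N/m)^2,\qquad M=\min(N,m+n).$$
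Comparison with integrals gives
$$q\le C(M/N)^a,\qquad\text{and}\qquad q\ge c(M/N)^{|\alpha|}\ \text{ if }\alpha>-\infty.\tag{8}$$

At time $t$, the generating function $G$ of the number of unselected labels among $1,\dots,i$ changes to
$$G+\frac{(1-x)G'}{M_t}=\frac{(1-x)^{M_t+1}}{M_t}\left[(1-x)^{-M_t}G\right]'.$$
Since $i<M_t$, Rolle's theorem keeps all $i$ zeros in $(-\infty,0]$. Thus $T_i$ is a Bernoulli sum. (This is the method of Harper (1967).)

Let $i\ge1$. Let $M_tp_t$ and $v_t$ be the mean and variance of this number at time $t$, and put $\phi_t=v_t/(M_tp_t)$. Then
$$v_{t+1}=\Big(1-\frac2{M_t}\Big)v_t+p_t(1-p_t),\qquad\phi_{t+1}=\phi_t+\frac{1-p_t-\phi_t}{M_t-1}.$$
So $\phi_N$ is a weighted average of $0$ and the numbers $1-p_t$. Suppose $N\ge4n$. For $t\ge N/2$ we have $1-p_t\ge1-e^{-N/(4M_N)}\ge c\sqrt\chi$, and these times have total weight at least $c\sqrt\chi$. On the other hand, $1-p_t\le Ct/m$ if $i\ge m-n$. Therefore
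$$\operatorname{Var}T_i\ge c\chi ET_i\quad(N\ge4n),\qquad\operatorname{Var}T_i\le\min(ET_i,\,CN^2/m)\quad(i\ge m-n).\tag{9}$$

The $Y_l$ are exchangeable. Deleting one of the first $i$ at random shows that
$$i\{P(T_i=\nu)-P(T_{i-1}=\nu)\}=\nu P(T_i=\nu)-(\nu+1)P(T_i=\nu+1).\tag{10}$$

Put $\pi_i=P(T_i=\nu)$. Exchangeability also gives
$$\pi_{i+2}-2\pi_{i+1}+\pi_i=E\Big[Y_{i+1}Y_{i+2}\big(1\{T_i=\nu-2\}-2\cdot1\{T_i=\nu-1\}+1\{T_i=\nu\}\big)\Big].$$
The event $Y_{i+1}=Y_{i+2}=1$ has probability at most $q^2$, and conditioning on it replaces $m$ by $m-2$. If the conditional mean of $T_i$ exceeds $\nu/2$, we use (9) and Lemma 2.3(iii). Otherwise we use Lemma 2.3(iv). In both cases,
$$|\nabla^2\pi_i|\le Cq^2(1+\nu\chi)^{-3/2}.\tag{11}$$

#### 2.3.2. Upper bound

Let $(n_*,j_*)=(n,n-1)$ if $a>2$ and $k>n^2$. Otherwise let $(n_*,j_*)=(1,1)$. Put
$$\mu=D^{N,k-1}_{n_*,j_*}/D^{N,k}_{n_*,j_*}>0,\qquad\nu=\lceil\mu\rceil,\qquad m=k+\nu,\qquad w=\nu-\mu\in[0,1).$$
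We approximate $B$ by a mixture of $P_{m-1}$ and $P_m$. (For $\alpha=-\infty$ and $n_*=1$, the number $k+\mu$ is the estimator of Harris (1968) for the number of classes.)

Let $X$ be $m-K_N$ under $P_m(\,\cdot\mid K_{n_*}=j_*)$, and put $\bar\imath=E(m-K_n\mid K_{n_*}=j_*)$. Then $X$ is a Bernoulli sum with $EX=\bar\imath q$. By (6),
$$(\nu+1)P(X=\nu+1)=\mu P(X=\nu).\tag{12}$$
Lemma 2.3(i) shows that its modes lie in $\{\nu-1,\nu\}$. Hence $\nu-2\le EX\le\nu+1$.

Suppose $\nu\ge2$. Then Lemma 2.3(i) also gives $P(X=\nu)\ge\frac12\max_lP(X=l)$. By (9) we have $\operatorname{Var}X\le C\nu\chi$, because $\nu\ge m/2$ when $m\ge2N$. Hence $P(X=\nu)\ge c(1+\nu\chi)^{-1/2}$.

Suppose $\nu=1$. Then $P(X=l+1)\le P(X=l)/2$ for $l\ge1$, so $P(X=1)\ge EX/4$.

In either case, (11) gives
$$\kappa:=\frac{\sup_i|\nabla^2\pi_i|}{P(X=\nu)}\le\frac{Cq}{\bar\imath\chi}.$$
Put $I=m-K_n$, and define
$$h(i)=\frac{\pi_i}{P(X=\nu)}-\Big(1-w+\frac{wi}{\bar\imath}\Big).$$
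Then $|\nabla^2h|\le\kappa$. At level $n$, the density of $P_{m-1}$ with respect to $P_m$ is $I/EI$.

*The case $n_*=1$.* For $Q=(1-w)P_m+wP_{m-1}$ we have $\|B-Q\|=E|h(I)|/2$. Clearly $Eh(I)=0$. By (10) and (12), also $E[I\{h(I)-h(I-1)\}]=0$. Since $\sigma^2=\operatorname{Var}I\le\bar\imath$, the latter identity implies
$$|h(i)-h(i-1)|\le\kappa E\big[I\,|I-i|\big]/\bar\imath\le\kappa(|i-\bar\imath|+\sigma+1).$$
Summing from an integer nearest to $\bar\imath$ and using Lemma 2.3, we get $E|h(I)|\le C\kappa\sigma^2$. Applying (9) between the times $1$ and $n$ gives $\sigma^2/\bar\imath\le Cn^2/(m+n)^2$. Therefore
$$\|B-Q\|\le C(n/M)^2(M/N)^a.\tag{13}$$

If $a\le2$, this is at most $C(n/N)^a$. If $a>2$, then $k\le n^2$, and
$$k+2\ge EK_N\ge m\big(1-e^{-(N-1)/M_N}\big)\ge c\min(m,N).$$
So $M\le C\min(N,n^2)$, and (13) gives the upper bound in (4).

*The case $n_*=n$.* Now $\bar\imath=m-n+1$. By (10) and (12), $h$ vanishes at $\bar\imath$ and at $\bar\imath-1$. Thus $|h(I)|\le\kappa J(J-1)/2$, where $J=n-K_n$. Under $P_m$, each step before time $n$ is flat with conditional probability at most $Cn/m$. Hence $EJ(J-1)\le Cn^4/m^2$.

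The measure $(1-w+wI/\bar\imath)P_m$ has mass at least $1/2$, and its normalization $Q$ is a mixture of $P_{m-1}$ and $P_m$. By (7), (8) and $M\ge n^2$,
$$\|B-Q\|\le\frac{Cqn^4}{m^3\chi}\le Cn^4M^{a-3}N^{-a}\le Cn^{2a-2}N^{-a}.$$
This is the required bound, because $N>n^2$.

#### 2.3.3. Lower bound

By (6), identity (10) can be written as
$$D^{N,k}_{n,j+1}=(k-j)D^{N,k}_{n,j}+D^{N,k-1}_{n,j}.$$
Fix $j\le\min(n,k)-2$ with $U_j>0$, and put
$$i=k-j,\qquad\mu=D^{N,k-1}_{n,j}/D^{N,k}_{n,j},\qquad\mu'=D^{N,k-2}_{n,j}/D^{N,k-1}_{n,j}.$$
Then
$$U_{j+1}/U_j=i+\mu,\qquad U_{j+2}/U_j=i(i-1)+2(i-1)\mu+\mu\mu'.\tag{14}$$
So Lemma 2.4 applies with
$$\eta=\frac{\mu(1+\mu-\mu')}{(i+\mu)^2}.$$

Let $E_l$ be the total weight of the paths from $(n,j)$ to level $N$ with $l$ flat steps. The polynomial $\sum E_lx^l$ has only real zeros. Indeed, it is a limit, as $m\to\infty$, of rescaled generating functions of shifts of $T_{m-j}$. With $d=N-n-i$, Newton's inequality therefore gives
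$$\mu'\le\mu\,(d+1)/(d+2).\tag{15}$$
Also, for $m=k$, the Bernoulli sum $T_i$ satisfies
$$\mu=P(T_i=1)/P(T_i=0)\ge ET_i=iq.\tag{16}$$
We make three choices of $k$.

**(a)** Let $\alpha>-\infty$. Take $m=k=\max(3,\lfloor n^{1/(1+b)}\rfloor)$ and $j=k-2$. Under $P_k$, the $r$th factorial moment of $k-K_n$ is
$$(k-1)\cdots(k-r)\prod_{t<n}\Big(1-\frac r{k+bt}\Big)\longrightarrow b^{-r/b}\qquad(n\to\infty).$$
So $k-K_n$ has a nondegenerate Poisson limit. It follows that $P_k(k-K_n=l)\ge c$ for $l=0,1,2$ and all $n\ge3$.

As $N/n$ is large, $q\le1/4$, and $P(T_l=0)\ge1/2$ for $l\le2$. Hence $\beta\ge c$. By (16), $2q\le\mu\le1$, so $\eta\ge cq$. Now (8) gives $\Delta_\alpha\ge c(n/N)^{|\alpha|}$.

In the other two choices, $j=n-2$. Counting paths gives $S(n,n-l)\le(Cn^2)^l/l!$, and $S(n,n-l)\ge cn^{2l}$ for $l\le2$. Suppose that for some $\Theta\ge n^2$,
$$U_{n-1}/U_{n-2}\le C\Theta,\qquad U_n/U_{n-1}\ge c\Theta.\tag{17}$$
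Then Lemma 2.2 gives first $B(n)\ge c$, and next $\beta\ge c(n^2/\Theta)^2$.

**(b)** Take $d=\lfloor\min(N/20,N^2/n^2)\rfloor$ and $k=N-2-d$. If the $r$th flat step occurs at time $t$, its weight is $(1+b)t-r-1$. We claim that
$$(l+1)E_{l+1}\asymp N^2E_l\qquad(l\le N/10).$$
For the upper estimate, removing a flat step does not decrease the other weights. For the lower estimate, insert a flat step at any of at least $N/4$ free times $t\ge N/2$. Its weight is at least $N/4$, and the product of the later weights is multiplied by at least $(1-4/N)^l\ge c$.

Thus $\mu\asymp\mu'\asymp\Theta:=N^2/d$, and (14) gives (17). By (15), $\eta\ge c/d$. Hence
$$\Delta_\alpha\ge c\,d\,n^4/N^4\ge c(n/N)^2\min(1,n^2/N).$$

**(c)** It remains to treat $2<|\alpha|<3$ when $n^2/N$ is below a small constant. Take $k=n^2$. By (8) and (16), $\mu\ge ck(k/N)^a$. For $m=2k$, (8) gives $ET_{m-j}\le k/2$. So Lemma 2.3(ii) gives $P(T_{m-j}=k+1)\le P(T_{m-j}=k)$, which means $\mu\le k+1$ by (6).

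Now (17) holds with $\Theta=k$, and $\eta\ge c(k/N)^a/k$. Hence $\Delta_\alpha\ge cn^{2a-2}N^{-a}$. We have proved the following.

**Lemma 2.6.** *Relation (4) holds for $-\infty\le\alpha<0$.*

### 2.4. Positive types

#### 2.4.1. Contour integrals and series

Let $0<\alpha<1$. From (3) and $EZ^{-\alpha z}=\Gamma(1+z)/\Gamma(1+\alpha z)$,
$$\int_0^\infty s^{z-1}f_{n,j}(s)\,ds=\Phi_{n,j}(z):=\frac{\Gamma(z+j)}{\Gamma(\alpha z+n)}\qquad(\operatorname{Re}z>-j).$$
Mellin inversion gives the usual series for a Wright function,
$$f_{n,j}(s)=\sum_{l\ge j}\frac{(-1)^{l-j}s^l}{(l-j)!\,\Gamma(n-\alpha l)}.\tag{18}$$
We use (18) to define $f_{n,n+1}$ as well. Put
$$\lambda=sn^\alpha,\qquad\tau=s^{1/(1-\alpha)}.$$
For $1-\alpha\le u\le n$ and $t\ge0$,
$$|\Gamma(u)/\Gamma(u-t)|\le Cn^t\Gamma(1+t).\tag{19}$$
(The ratio is at most $u^t$ if $t<u$. Otherwise use the reflection formula.) So for $j\le n$, the function $f_{n,j}$ is $s^j/\Gamma(n-\alpha j)$ times a power series in $\lambda$ with constant term 1. Its $l$th coefficient has modulus at most $C\Gamma(1+\alpha l)/l!$.

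For the conditioned law, put $\Psi_j=\Phi_{n,j}/\Phi_{N,k+1}$. For $j\le k$ this is
$$\Psi_j(z)=\frac{\prod_{t=n}^{N-1}(\alpha z+t)}{\prod_{l=j}^k(z+l)}.$$
If the contour encloses all the poles, then
$$\alpha^{k-j}D^{N,k}_{n,j}=\frac1{2\pi\mathrm i}\oint\Psi_j(z)\,dz.\tag{20}$$
Indeed, the two sides agree at $n=N$ and satisfy the same recursion. We shall use the following property.

> **(M)** For $j\le\min(n,k)$ and $r>k-j$, the modulus $|\Psi_j(-k+re^{\mathrm i\varphi})|$ is nonincreasing in $\varphi\in[0,\pi]$.

To see this, pair each factor $\alpha z+t$ having $t<\alpha k$ with the factor $1/(z+t)$. With $\zeta=z+k$, a pair is proportional to $(\zeta-u')/(\zeta-u)$, where $0<u'<u<r$. Its modulus is nonincreasing in $\varphi$, and so is that of each unpaired factor.

Now suppose that $k/N$ is below a small constant. Put $c_l=\Gamma(N-\alpha l)/(k-l)!$, with $c_l=0$ for $l>k$. Define $s_0=c_2/c_1\asymp kN^{-\alpha}$, and write $c_l=c_1s_0^{l-1}(1-\epsilon_l)$. The residues in (20) give
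$$D^{N,k}_{n,j}\propto\alpha^j\tilde f_{n,j},\qquad\tilde f_{n,j}=\sum_{l\ge j}\frac{(-1)^{l-j}s_0^l(1-\epsilon_l)}{(l-j)!\,\Gamma(n-\alpha l)},\tag{21}$$
with a factor independent of $(n,j)$. For $l\le k$, the ratio $c_{l+1}/(s_0c_l)$ is $1-(l-1)/(k-1)$ times a number between $1$ and $e^{C(l-1)/N}$. Therefore
$$\epsilon_1=\epsilon_2=0,\qquad\epsilon_3\ge\frac1{4k},\qquad0\le\epsilon_l\le\frac{(l-1)^2}k.\tag{22}$$
Letting $N\to\infty$ with $kN^{-\alpha}\to s$, we obtain from Lemma 2.2
$$f_{n,j}^2\ge f_{n,j-1}f_{n,j+1}\qquad(2\le j\le n).\tag{23}$$
(For the log-concavity of Wright functions in general, see Ferreira and Simon (2024).)

#### 2.4.2. $K_n$ under $Q_s$

Put $z_{n,j}=-sf'_{n,j}/f_{n,j}$. By (18),
$$R_{n,j}:=f_{n,j+1}/f_{n,j}=j+z_{n,j}.$$
For $j<n$, inequality (23) gives
$$\delta_{n,j}:=z_{n,j}-z_{n,j+1}=\frac{d\log R_{n,j}}{d\log s}=1+R_{n,j}-R_{n,j+1}\ge1.$$
So $R_{n,j}$ increases with $s$, and $u\mapsto f_{n,j}(e^u)$ is log-concave. For small $\lambda$, (18) and (19) give $R_{n,j}\asymp\lambda$ and $\delta_{n,j}\le C$.

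Suppose next that $\lambda$ is bounded below by a positive constant. Write $x=z_{n,j}(s)$ and $R=R_{n,j}(s)\ge c$. The density $e^{xu}f_{n,j}(e^u)/\Phi_{n,j}(x)$ has its mode at $\log s$. With $\psi=\Gamma'/\Gamma$, its mean is $\psi(R)-\alpha\psi(\alpha x+n)$, and its variance is at most $\psi'(R)\le C/R$.

The mean and mode of a unimodal law differ by at most $\sqrt3$ standard deviations (Johnson and Rogers (1951)). Since $\alpha x+n\asymp R+n$, this gives $R\asymp s(R+n)^\alpha$, that is, $R\asymp\lambda+\tau$. By Chebyshev's inequality, the density at its mode is at least $c\sqrt R$.

Put $\Lambda(t)=\log(1+y^2/t^2)$. The product formula for the gamma function gives
$$-\log\left|\frac{\Phi_{n,j}(x+\mathrm iy)}{\Phi_{n,j}(x)}\right|^2\ge\sum_{l\ge0}\{\Lambda(R+l)-\Lambda(R+l/\alpha)\}\ge(1-\alpha)\int_R^\infty\Lambda(t)\,dt-\Lambda(R).$$
The integral is at least $y^2/(R+|y|)$. Consequently
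$$\omega(y):=\frac{\Phi_{n,j}(x+\mathrm iy)\,s^{-x-\mathrm iy}}{2\pi f_{n,j}(s)}\quad\text{satisfies}\quad|\omega(y)|\le\frac C{\sqrt R}\exp\Big(-\frac{(1-\alpha)y^2}{4(R+|y|)}\Big).\tag{24}$$
Mellin inversion, differentiated twice, gives
$$\int\omega\,dy=1,\qquad\int y\omega\,dy=0,\qquad\int y^2\omega\,dy=R\,\delta_{n,j}.$$
Thus $\delta_{n,j}\le C$ in this range too.

Under $Q_s$, a step from $(t,j)$ rises with probability
$$p=\frac{\alpha R_{t+1,j}}{t-\alpha j+\alpha R_{t+1,j}}.$$
Our estimates give $p\le Cst^{\alpha-1}$ and $1-p\le Ct/\tau$. Differentiating the identity $f_{t,j}=(t-\alpha j)f_{t+1,j}+\alpha f_{t+1,j+1}$ shows that $z_{t,K_t}$ is a martingale. Its conditional variances are $\delta_{t+1,j}^2\,p(1-p)$. Since $\delta_{n,j}\ge1$, we have $\operatorname{Var}K_n\le\operatorname{Var}z_{n,K_n}$. Summing over $t$ gives the following.

**Lemma 2.7.** *For $1\le j<n$ and $s>0$, we have $R_{n,j}\asymp\lambda+\tau$ and $1\le\delta_{n,j}\le C$. Under $Q_s$,*
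$$EK_n\le1+C\lambda,\qquad\operatorname{Var}K_n\le C\min(\lambda,n^2/\tau),\qquad Ez_{n,K_n}=z_{1,1}.$$
*In particular, taking $n=2$ gives $|z_{1,1}|\le C(1+\tau)$.*

#### 2.4.3. Upper bound

We choose a small constant $\lambda_*$, then a small constant $\varepsilon$, and finally take $N/n$ large.

*Case 1: $k\le\lambda_*(N/n)^\alpha$.* Take $s=s_0$. By (18), (19), (21) and (22),
$$|\tilde f_{n,j}/f_{n,j}-1|\le C\{(j-1)^2+\lambda\}/k\qquad(1\le j\le n).$$
By (7) and Lemma 2.7, $\|B-Q_s\|\le C\lambda/k\le C(n/N)^\alpha$.

*Case 2: $\lambda_*(N/n)^\alpha<k\le\varepsilon N$.* In this case $o(1)$ denotes a quantity that is uniformly small when $\varepsilon$ and $n/N$ are small. For $\frac12kN^{-\alpha}\le s\le2kN^{-\alpha}$, the quantity $\rho=\lambda+\tau$ satisfies $\rho\ge c$ and $\rho/k=o(1)$. Also $x_0:=z_{1,1}(s)=o(k)$. By the intermediate value theorem, we can choose $s$ in this interval so that
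$$\log s=\psi(x_0+k+1)-\alpha\psi(\alpha x_0+N).$$
Put
$$H(z)=s^{z-x_0}\,\frac{\Phi_{N,k+1}(x_0)}{\Phi_{N,k+1}(z)}.$$
Then $H(x_0)=1$, $H'(x_0)=0$ and
$$(\log H)''(z)=-\psi'(z+k+1)+\alpha^2\psi'(\alpha z+N).$$
For $|\operatorname{Re}z|\le k/2$, this has modulus at most $C/k$. For real $z$ in that strip it is at most $-c/k$.

By (20), the ratio $B(j)/Q_s(j)$ is proportional to
$$h(j)=\frac1{2\pi\mathrm i\,f_{n,j}(s)}\oint\Phi_{n,j}(z)s^{-z}H(z)\,dz.$$
The sequence $h$ is nonnegative and unimodal. Indeed, it is proportional to $Q_s(K_N=k\mid K_n=j)$, which is obtained from $1\{j=k\}$ by repeatedly taking convex combinations of neighbouring terms.

Let $j_0$ be an integer nearest to $EK_n$ under $Q_s$. Lemma 2.7 gives $j_0=o(k)$ and
$$|j-j_0|-C\sqrt\rho\le|z_{n,j}-x_0|\le C(|j-j_0|+\sqrt\rho).\tag{25}$$

Fix $j<n$ with $|j-j_0|\le\sqrt k$, and put $x=z_{n,j}$ and $R=x+j\asymp\rho$. As contour, take the segment $x+\mathrm iy$, $|y|\le c'k$, closed on the left by an arc centred at $-k$. On the segment,
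$$\left|\frac{H(x+\mathrm iy)}{H(x)}\right|\le e^{Cy^2/k},\qquad\left|\frac{H(x+\mathrm iy)}{H(x)}-1\right|\le C\,\frac{|x-x_0||y|+y^2}k\,e^{Cy^2/k}.$$
Choose the constant $c'$ so small that $e^{Cy^2/k}$ uses at most half of the exponent in (24). By (M) and (24), the arc then contributes $H(x)O(e^{-ck})$. The tails $|y|>c'k$ of $\int\omega$ and $\int y\omega$ are also $O(e^{-ck})$.

The integrand for $h(j+1)$ is that for $h(j)$ multiplied by $1+(z-x)/R$. Using $\int\omega=1$, $\int y\omega=0$, (24) and (25), we obtain
$$h(j)=H(z_{n,j})\Big\{1+O\Big(\frac{|j-j_0|\sqrt\rho+\rho}k\Big)\Big\},\qquad|h(j+1)-h(j)|\le C\,\frac{|j-j_0|+\sqrt\rho}k.$$

It follows that $h(j_0)=1+o(1)$, and that $h\le2$ for $|j-j_0|\le\sqrt k$. By (25), $h(j)\le1-c$ at any index $j<n$ with $|j-j_0|=\lfloor\sqrt k\rfloor$. Unimodality now gives $h\le2$ everywhere. Hence, for all $1\le j\le n$,
$$|h(j)-h(j_0)|\le C\{(j-j_0)^2+|j-j_0|\sqrt\rho\}/k.$$

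Put $v=E(K_n-j_0)^2\le C\min(\lambda,n^2/\tau)$. Since $\lambda=\tau^{1-\alpha}n^\alpha\ge\min(\tau,n)$, we have $v\rho\le C\lambda^2$. By (7),
$$\|B-Q_s\|\le C(v+\sqrt{v\rho})/k\le C\lambda/k\le C(n/N)^\alpha.$$

*Case 3: $k>\varepsilon N$.* Here we use $P_\theta$ with $\theta\ge0$. We have
$$(\theta+t)P_\theta(K_{t+1}=j)=(\theta+\alpha j-\alpha)P_\theta(K_t=j-1)+(t-\alpha j)P_\theta(K_t=j).$$
The sum of the two coefficients does not depend on $j$. They are nonnegative, except for the second one when $j=t+1$ and $t<\alpha/(1-\alpha)$. For those initial values of $t$, induction shows that the law of $K_{t+1}$ is nondecreasing on its support. Afterwards the recursion preserves unimodality. So $K_N$ is unimodal, and in particular every mode is at most $2EK_N$. Also
$$\theta+\alpha EK_N=(\theta+\alpha)\prod_{t<N}\Big(1+\frac\alpha{\theta+t}\Big)\le C(\theta+1)^{1-\alpha}(\theta+N)^\alpha.$$

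The modes are thus below $k$ for $\theta=0$, and the mode is $N$ for large $\theta$. By connectedness, some $\theta$ makes $k$ a mode. The last display shows that this $\theta$ is at least $cN$. The inequality
$$\operatorname{Var}K_{t+1}\le(1+\alpha/\theta)^2\operatorname{Var}K_t+t/\theta$$
then gives $\operatorname{Var}K_t\le Ct^2/\theta$ for $t\le N$. With $L=1+N^2/\theta$, we get $P_\theta(K_N=k)\ge cL^{-1/2}$.

Put $x=\theta/\alpha$ and $z_\varphi=-k+(x+k)e^{\mathrm i\varphi}$. By (6) and (20),
$$\pi_j:=P_\theta(K_N=k\mid K_n=j)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\Psi_j(z_\varphi)}{\Psi_j(x)}\,e^{\mathrm i\varphi}\,d\varphi.$$
Factor the integrand as in the proof of (M). Each factor $\alpha z+t$ with $t\ge(1+\alpha)N/2$ contributes a modulus of at most $e^{-cN\varphi^2/\theta}$. Every other factor or pair contributes at most 1.

The integral for $\pi_{j+1}-\pi_j$ has the additional factor $(z_\varphi-x)/(x+j)=O(|\varphi|)$. Hence $|\pi_{j+1}-\pi_j|\le C/L$, and
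$$\|B-P_\theta\|=\frac{E|\pi_{K_n}-E\pi_{K_n}|}{2P_\theta(K_N=k)}\le C\sqrt{\frac{\operatorname{Var}K_n}L}\le\frac{Cn}N\le C\Big(\frac nN\Big)^\alpha.$$

#### 2.4.4. Lower bound

Choose $k\ge3$ so that $\lambda_0=s_0n^\alpha$ lies within a factor 2 of a small constant, to be fixed below. Then $k\asymp(N/n)^\alpha$. For $j=1,2,3$, put
$$F_j(\lambda)=\Gamma(n)f_{n,j}(\lambda n^{-\alpha})=\sum_{l\ge j}\frac{(-1)^{l-j}A_l\lambda^l}{(l-j)!},\qquad A_l=\frac{\Gamma(n)\,n^{-\alpha l}}{\Gamma(n-\alpha l)}.$$
We have $A_1,A_2,A_3\asymp1$, and $|A_l|\le C\Gamma(1+\alpha l)$ by (19). So there is $\lambda_1>0$, independent of $n$, such that on $[0,\lambda_1]$ the ratio $F_3/F_1$ is an increasing convex function of $F_2/F_1$.

Taking its tangent at $\lambda_0<\lambda_1$, we find $0\le u_1,u_2\le C\lambda_0$ such that
$$G=F_3-u_2F_2+u_1F_1$$
vanishes at $\lambda_0$ and is nonnegative on $[0,\lambda_1]$. For $\lambda\ge\lambda_1$, Lemma 2.7 gives $F_3/F_2\ge c\lambda_1\ge u_2$, provided $\lambda_0$ is small. Thus $G\ge0$ everywhere. By the Gnedin–Pitman theorem, the linear form
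$$\mathcal T(Q)=\alpha^{-2}V_{n,3}-u_2\alpha^{-1}V_{n,2}+u_1V_{n,1}$$
is nonnegative on all of $\mathcal G_\infty$.

Let $\tilde F_j=\Gamma(n)\tilde f_{n,j}$, and form $\tilde G$ from these in the same way. By $G(\lambda_0)=0$ and (22),
$$\tilde G=-\sum_{l\ge3}(-1)^{l-3}\epsilon_lA_l\lambda_0^l\Big\{\frac1{(l-3)!}+\frac{u_2}{(l-2)!}+\frac{u_1}{(l-1)!}\Big\}\le-\frac{c\lambda_0^3-C\lambda_0^4}k.$$
The series (21) also gives $\tilde F_1\asymp\lambda_0$ and
$$B(1)=W_n\tilde f_{n,1}/\tilde f_{1,1}=1+O(\lambda_0).$$
Fixing the constant small enough, we obtain $B(1)\ge1/2$ and
$$\mathcal T(B)=U_1\tilde G/\tilde F_1\le-cU_1/k.$$

Finally, $S(n,1)=W_n$, while
$$S(n,2)\ge(n-1)W_{n-1}\ge W_n,\qquad S(n,3)\ge\binom{n-1}2W_{n-2}\ge W_n/2.$$
So $|\mathcal T(B)-\mathcal T(Q)|\le C\|B-Q\|/W_n$. Hence $\|B-Q\|\ge cB(1)/k\ge c(n/N)^\alpha$ for every $Q\in\mathcal G_\infty$. We have proved the following.

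**Lemma 2.8.** *Relation (4) holds for $0<\alpha<1$.*

Lemmas 2.5, 2.6 and 2.8 prove Theorem 2.1.

We close with three consequences, all for $n\ge3$ and fixed $\alpha$.

(I) For $\alpha\ne0$, the distance $\Delta_\alpha(n,N)$ tends to zero exactly when $n=o(N)$. For $\alpha=0$, it does so exactly when $n=N^{o(1)}$. Thus, however small $\varepsilon>0$ is, $N^\varepsilon$ observations can keep a finite Gibbs partition of type 0 a fixed distance away from every mixture of Dirichlet processes.

(II) For fixed $n$, the order is $1/\log N$ if $\alpha=0$, and $N^{-\min(|\alpha|,3)}$ otherwise.

(III) Sampling with replacement approximates the restriction of any exchangeable partition of $\mathbb N_N$, within $n(n-1)/(2N)$, by that of an infinite exchangeable partition (see Diaconis and Freedman (1980)). The approximating law is in general not of the form (1). For fixed $n$ and $|\alpha|<1$, Theorem 2.1 shows that this order is unattainable by Gibbs partitions of the same type. For $\alpha<-1$, they achieve a smaller order.

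The best constants in (4), and bounds that are uniform as $\alpha$ passes through 0, are not determined here.
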